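# Heat Source Identification in Random Hölder Media: Stability Exponent $K^{1/d+o(1)}$ and a Gap between $L_0$ and $L_1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of $K$ positive point sources of heat, with no lower bound on their separation or strength, from temperatures measured at one time to accuracy $\epsilon$. In a smooth medium the worst-case Wasserstein error is at least of order $\epsilon^{1/(2K-1)}$. We show that for large $K$ this barrier is caused by smoothness. On the torus of dimension $d\ge2$, add to a smooth conductivity an arbitrarily small random multiscale perturbation of class $C^m$, and suppose that the resulting conductivity is known. Almost surely, $L_0$ minimization with a fixed, sufficiently dense, finite set of sensors has error $O(\epsilon^{1/\gamma})$, where $\gamma=C_dK^{1/d}\log(2K)+6m$. No uniformly elliptic conductivity admits an exponent of smaller order than $K^{1/d}$. In the same random media, $L_1$ minimization applied to the entire temperature field has no error bound $O(\epsilon^{1/\gamma})$ with $\gamma<2K$.

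## 1 Introduction

Locating a few concentrated releases of heat or of a pollutant from later measurements is hardest when the releases are close together. Li, Osher and Tsai [1] posed this as an $L_0$ problem and solved its $L_1$ relaxation. They tested the method with spatially varying conductivity, and proved a Wasserstein error bound of order $\sqrt\epsilon$ for one source on a homogeneous line. They asked whether $L_1$ regularization is adequate for point sources, and named error estimates and more general equations as open directions. Their variable-conductivity model leads to two questions:

- How does the best attainable error for $K$ sources depend on the medium?
- Does $L_1$ minimization attain it?

For smooth convolution kernels much is known. In the super-resolution theory begun by Donoho [2], resolving $K$ sources at spacing $\delta$ requires noise below the order of $\delta^{2K-1}$ [3]. Liu, He and Ammari [4] proved that this exponent is sharp for positive sources in every dimension. The same exponent governs the Wasserstein estimation of Gaussian mixtures, by Heinrich and Kahn [5] and Doss, Wu, Yang and Zhou [6]. Extra dimensions do not help, because the sources can lie on a line. Convex methods for positive sources come close to this limit in one dimension [7], and need no separation for exact recovery in higher dimensions [8]. For the constant-coefficient heat equation, Liu and Zuazua [9] obtained Kantorovich error bounds from moments. Stability estimates for point sources in other elliptic and parabolic models appear in [10, 11].

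We prove that a random medium of finite smoothness lowers the exponent from $2K-1$ to $K^{1/d+o(1)}$. A cluster is hard to see when its low-order multipoles cancel. There are about $n^d$ multipoles of degree at most $n$, but in a smooth medium about $n$ collinear sources cancel all of them. Fine structure in the conductivity makes the multipoles vary independently, and the $O(K)$ parameters of the sources can then cancel only $O(K)$ of them. A competitor with many more atoms can still cancel the rest, and this is what defeats $L_1$ minimization.

Random media are known to sharpen the focusing of waves by enlarging the effective aperture [12]. We know of no earlier result in which the medium changes the growth in $K$ of the stability exponent. Our proofs borrow the covering argument of Hunt and Kaloshin [13] for Hölder embeddings, Simon's method of proving estimates by rescaling [14], and Li's dimension count for harmonic functions [15], which followed work of Colding and Minicozzi [16].

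Section 2 states the results and Section 3 develops the rescaling tools. Section 4 proves the stability inequality, Section 5 the lower bounds, and Section 6 the result on $L_1$ minimization. The appendix proves an algebraic lemma. For $d\ge2$, periodic boundary conditions and a known conductivity, we obtain:

- stability with exponent $O(K^{1/d}\log 2K)$ for almost every medium in the model (3) below, uniformly over all configurations of sources;
- a lower bound for every uniformly elliptic medium that matches this up to the logarithm;
- an exponent of at least $2K$ for $L_1$ minimization with full-field data in the same random media.

## 2 Source Problems

### 2.1 Variable Conductivity

Let $\Omega=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and fix $T>0$. For a measure $\sigma$, let $S_t\sigma$ be the solution of
$$u_t=\operatorname{div}(a(x)\nabla u),\qquad u(\cdot,0)=\sigma .$$
We write $\|\sigma\|_1$ for the total variation, $\|\sigma\|_0$ for the number of atoms, and
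$$\|\sigma\|_W=\sup\Big\{\int\varphi\,d\sigma:\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\Big\}.$$
On differences of probability measures this norm is equivalent to the Wasserstein distance $W_1$.

The unknown is a probability measure $\mu$ with at most $K$ atoms. The data $f$ satisfy $|f-S_T\mu|\le\epsilon\le1$ on a set $X\subset\Omega$. The two recovery problems of [1] are
$$\min\|v\|_0\quad\text{subject to}\quad v\ge0,\quad |S_Tv-f|\le\epsilon\ \text{ on }X,\tag{1}$$
$$\min\|v\|_1\quad\text{subject to}\quad |S_Tv-f|\le\epsilon\ \text{ on }X.\tag{2}$$
We call $X$ *$h$-dense* if every point of $\Omega$ is within distance $h$ of $X$.

Define the *stability exponent* $\gamma_K(a)$ as the infimum of all $\gamma>0$ for which an inequality
$$\|\mu-\nu\|_W\le C\|S_T(\mu-\nu)\|_\infty^{1/\gamma}$$
holds for all probability measures $\mu,\nu$ with at most $K$ atoms. No recovery method has worst-case error $O(\epsilon^{1/\gamma})$ with $\gamma<\gamma_K(a)$.

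### 2.2 Random Media

Fix a smooth positive function $\bar a$ on $\Omega$, a non-integer $m>0$, and $0\le\psi\in C_c^\infty(\mathbb R^d)$ with $\sum_{k\in\mathbb Z^d}\psi(x-k)=1$. Set
$$a_\theta(x)=\bar a(x)+\tau\sum_{j\ge0}2^{-jm}\sum_{k\in\mathbb Z^d}\theta_{j,k}\,\psi(2^jx-k).\tag{3}$$
The index $k$ in $\theta_{j,k}$ is read modulo $2^j$. The coefficients are independent and uniform on $[-1,1]$, and $0<\tau<(1-2^{-m})\min\bar a$.

The conductivities $a_\theta$ are uniformly positive and form a compact subset of $C(\Omega)$. They satisfy $\|a_\theta-\bar a\|_{C^m}\le C\tau$. The amplitude $\tau$ may be arbitrarily small and the regularity $m$ arbitrarily large.

### 2.3 Inequalities

**Theorem 1.** *For every $K\ge1$ there is $h>0$, depending on $K$, $T$ and the model (3), with the following property. Let $X$ be a finite $h$-dense set. For almost every $\theta$ there is $C<\infty$ such that, in the medium $a_\theta$,*
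$$\|\sigma\|_W\le C\Big(\max_X|S_T\sigma|\Big)^{1/\gamma},\qquad \gamma=C_dK^{1/d}\log(2K)+6m,\tag{4}$$
*for all signed measures with $\|\sigma\|_0\le2K$ and $\|\sigma\|_1\le2$. Here $C_d$ depends only on $d$.*

A solution $v$ of (1) has at most $K$ atoms. Its mass is bounded because the heat kernel at time $T$ is bounded below. Hence (4) gives $\|v-\mu\|_W\le C\epsilon^{1/\gamma}$, both for $X$ and for any larger observation set, including $\Omega$.

**Theorem 2.** *Let $a$ be measurable and lie between two positive constants. Then*
$$\gamma_K(a)\ge cK^{1/d}-\tfrac{d+1}2,$$
*where $c>0$ depends only on $d$ and those constants. If $a$ is smooth, then $\gamma_K(a)\ge2K-1$.*

Together the two theorems show that, almost surely, $\log\gamma_K(a_\theta)/\log K\to1/d$.

**Theorem 3.** *For almost every $\theta$ the following holds in the medium $a_\theta$, for all $K\ge1$ and $0<\gamma<2K$. There are probability measures $\mu_i$ with $K$ atoms, positive noise levels $\epsilon_i\to0$, and continuous data $f_i$ with $\|f_i-S_T\mu_i\|_\infty\le\epsilon_i$, such that (2) with $X=\Omega$ has a unique solution $v_i$, this solution is nonnegative, and*
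$$\|v_i-\mu_i\|_W\ge\epsilon_i^{1/\gamma}.$$

Adding the constraint $v\ge0$ to (2) therefore does not help. Moreover $\|v_i\|_1\le\|\mu_i\|_1$ and $\|S_T(v_i-\mu_i)\|_\infty\le2\epsilon_i$. These are the hypotheses used in the one-source estimate of [1]. A $K$-source version of that estimate in these media thus has exponent at least $2K$, whatever the sensors.

## 3 Rescaling

### 3.1 Standard Estimates

We use the following facts about divergence-form equations with Hölder coefficients [17, 18]. They hold uniformly in $\theta$.

First, for $0<t\le T$ the heat kernel satisfies
$$|G|+\sqrt t\,|\nabla_xG|+\sqrt t\,|\nabla_yG|\le Ct^{-d/2}e^{-c|x-y|^2/t},\tag{5}$$
with distances taken on the torus. It is bounded below at $t=T$. By the eigenfunction expansion, $S_t$ is injective on measures.

Second, bounded solutions with right side $\operatorname{div}F$, where $F$ is bounded, obey scale-invariant interior Hölder estimates. If $F=0$, so do their gradients, and the supremum on a cylinder is controlled by the $L^p$ mean on a larger cylinder for every $p>0$.

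Extending a solution by zero to negative times and taking $p$ small gives the following consequence.

**(B)** If a solution of the homogeneous equation on a ball vanishes initially and is bounded by $Ct^{-\kappa/2}$, then on a smaller ball it and its gradient obey uniform Hölder bounds down to $t=0$.

We will rescale by $x=x_i+r_iy$, $t=r_i^2s$, with $r_i\to0$. The torus becomes $\Omega_i=\mathbb R^d/r_i^{-1}\mathbb Z^d$ and the final time becomes $T_i=T/r_i^2$. The estimates above are preserved. Along a subsequence, the rescaled conductivities converge locally uniformly to a constant, and the kernels and their gradients converge to the corresponding Gaussian ones. We write this constant as $1$, since another value only changes the unit of time. We pass to subsequences without comment.

For a polynomial $p$, let $P(y,s)=e^{-s\Delta}p(y)$ be the polynomial solution of the backward heat equation. Let $\mathcal P_\lambda$ be the space of polynomials of degree less than $\lambda$.

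**Lemma 1.** *Let $V$ solve $V_s=\Delta V$ on $\mathbb R^d\times(0,s_*)$ with $|V|\le Cs^{-\kappa/2}$. Suppose that $V\to0$ as $s\to0$, locally uniformly outside a finite set $Y$. Then $V=e^{s\Delta}\Phi$ with $\Phi=\sum_{y\in Y}q_y(\partial)\delta_y$, and:*

*(a) if $|V|\le Cs^{-\kappa'/2}$ near $(y,0)$, then $\deg q_y\le\kappa'-d$;*

*(b) if $s_*=\infty$, then $\Phi$ annihilates $\mathcal P_{\kappa-d}$.*

*In particular, if $s_*=\infty$, $\kappa\notin\mathbb Z$ and $V\ne0$, then $\operatorname{supp}\Phi$ has at least two points.*

*Proof.* For a Schwartz function $\varphi$, the $k$th derivative in $s$ of $\int V\varphi$ is $\int V\Delta^k\varphi=O(s^{-\kappa/2})$. Integrating $k>\kappa/2+1$ times shows that $V(\cdot,s)$ converges to a tempered distribution $\Phi$ as $s\to0$. Then $V=e^{s\Delta}\Phi$ and $\operatorname{supp}\Phi\subset Y$.

If $\deg q_y=\ell$, then $s^{(\ell+d)/2}V(y+\sqrt s\,\cdot,s)$ has a nonzero limit as $s\to0$. If the first nonzero moments of $\Phi$ have degree $n$, then $s^{(n+d)/2}V(\sqrt s\,\cdot,s)$ has a nonzero limit as $s\to\infty$. This proves (a) and (b). Finally, a nonzero distribution of order $\ell$ supported at one point has a nonzero moment of degree at most $\ell$. □

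### 3.2 From Small Scales to the Sensors

The next lemma says that a multipole created at a small scale remains visible at time $T$. Consider solutions on $\Omega_i\times(0,T_i]$ of
$$\partial_sZ_i-\operatorname{div}(a_i\nabla Z_i)=\operatorname{div}F_i,\qquad Z_i(\cdot,0)=g_i,$$
where the $a_i$ are rescaled members of the family (3). Assume that the measures $g_i$ are supported in a fixed ball and converge weakly to $g$, and that $F_i\to F$ in $L^1_{\rm loc}(\mathbb R^d\times[0,\infty))$. Assume also that, for some $\beta>0$,
$$\int_0^1\!\!\int e^{|y|}|F_i|\le C,\qquad |F_i(y,s)|\le Cs^{-(\beta+d+1)/2}e^{-|y|/\sqrt s}\quad(1\le s\le T_i).\tag{6}$$
Fix a non-integer $\lambda\in(0,\beta)$ and define
$$\Lambda(p)=\int p\,dg-\int_0^\infty\!\!\int F\cdot\nabla P\,dy\,ds,\qquad p\in\mathcal P_\lambda .$$
The integral converges by (6).

**Lemma 2.** *(a) Suppose $\Lambda\ne0$. Let $X_i\subset\Omega$ be $h_i$-dense with $h_i\to0$. Then, for large $i$, $|Z_i(\cdot,T_i)|\ge r_i^{\lambda+d}$ at some point of the rescaled set $X_i$.*

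*(b) Let $z_1,\dots,z_n$ be a unisolvent set for $\mathcal P_\lambda$. Suppose that $R_i\to\infty$, $r_iR_i\to0$, and $Z_i(R_iz_l,R_i^2)=0$ for all $l$. Then $\Lambda=0$ and $\|Z_i(\cdot,R_i^2)\|_\infty\le CR_i^{-\lambda-d}$.*

*Proof.* Put $\kappa=\lambda+d$. In case (a), put $R_i^2=T_i$. Let
$$J_i=\max_{2\le s\le R_i^2}s^{\kappa/2}\|Z_i(\cdot,s)\|_\infty .$$
Duhamel's formula, (5) and (6) give
$$|Z_i(y,s)|\le Ce^{-|y|/\sqrt s}\qquad(s\ge2).\tag{7}$$
They also show that, for $s\ge2$, $Z_i$ converges to the solution $Z$ of $Z_s-\Delta Z=\operatorname{div}F$ with initial value $g$.

*If $J_i$ is bounded along a subsequence, then $\Lambda=0$.* In this case $Z$ satisfies both (7) and $|Z|\le Cs^{-\kappa/2}$. Hence $\int ZP\,dy=O(s^{(\deg p-\lambda)/2}\log^Cs)\to0$ as $s\to\infty$. On the other hand $\frac d{ds}\int ZP=-\int F\cdot\nabla P$, so $\int ZP\to\Lambda(p)$.

Now suppose that $J_i\to\infty$, with the maximum attained at $(y_i,s_i)$. By (7), $s_i\to\infty$.

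*It is impossible that $r_i^2s_i\to0$.* Assume that it does, and set
$$\tilde Z_i(y,s)=J_i^{-1}s_i^{\kappa/2}Z_i(y_i+\sqrt{s_i}\,y,\ s_is),\qquad 2/s_i\le s\le R_i^2/s_i .$$
Then $|\tilde Z_i|\le s^{-\kappa/2}$ and $|\tilde Z_i(0,1)|=1$. The old origin becomes a point $y_i'$, which tends to some $y'$ or to infinity. The new forcing field is bounded by
$$Cs_i^{(\lambda-\beta)/2}s^{-(\beta+d+1)/2}e^{-|y-y_i'|/\sqrt s}.$$
So $\tilde Z_i$ converges to a nonzero solution $\tilde Z$ of the heat equation, up to the time $s_*=\lim R_i^2/s_i\in[1,\infty]$.

On a closed ball avoiding $y'$, the forcing tends uniformly to zero. By (7), so does the value of $\tilde Z_i$ at time $2/s_i$. Subtract the solution generated by these data, cut off to the ball; it is uniformly $o(1)$ for $s\le1$. Applying (B) to the remainder shows that $\tilde Z$ vanishes initially away from $y'$.

By Lemma 1, $y'$ is finite, $s_*<\infty$, and $\tilde Z=e^{s\Delta}q(\partial)\delta_{y'}$ with $\deg q<\lambda$. In case (a) we have $s_*=\infty$, a contradiction. In case (b), $\tilde Z(\cdot,s_*)$ is a Gaussian times an element of $\mathcal P_\lambda$, and it vanishes at the points $y'+\sqrt{s_*}z_l$. Hence $\tilde Z=0$, again a contradiction.

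In case (b), $r_i^2s_i\le(r_iR_i)^2\to0$. So $J_i$ is bounded, and both assertions of (b) follow.

In case (a), we have shown that $J_i\to\infty$ and $r_i^2s_i\ge c$. In the original variables, $J_i^{-1}r_i^{-\kappa}Z_i$ is bounded by $t^{-\kappa/2}$, with equality at some point at time $r_i^2s_i$. Its forcing tends to zero away from $t=0$. It therefore converges, uniformly away from $t=0$, to a nonzero solution of a homogeneous equation on $\Omega\times(0,T]$. By injectivity, the limit is nonzero at time $T$. Since $h_i\to0$, we get $|Z_i(\cdot,T_i)|\ge cJ_ir_i^\kappa$ at some sensor. □

### 3.3 Sensitivity to the Conductivity

Let $\Phi$ be a real distribution with finite support that annihilates all polynomials of degree at most $j$. Let $V=e^{s\Delta}\Phi$. For $\deg p\le j$, define
$$H_p(y)=\int_0^\infty\nabla V(y,s)\cdot\nabla P(y,s)\,ds,\qquad y\notin\operatorname{supp}\Phi .$$
The integrand is $O(s^{-(d+3)/2})$ for large $s$, and $H_p$ is smooth off $\operatorname{supp}\Phi$. A perturbation $b$ of the conductivity produces the forcing $F=b\nabla V$, and so contributes $-\int bH_p$ to $\Lambda(p)$.

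**Lemma 3.** *(a) Let $Q\ge1$ be an integer. If $\Phi$ has order at most $j-4Q-4$ at some point of its support, then the map $p\mapsto H_p$ has rank at least $Q^d/(d-1)!$.*

*(b) Suppose that $\Phi$ is a nonzero multiple of $\delta_0$ near $0$. If $p\ne0$ is nonnegative and vanishes on a line through $0$, then $H_p\not\equiv0$.*

The proof is in the appendix.

We call the functions $2^{-lm}\psi(2^ly-k)$, with $l\ge0$ and $k\in\mathbb Z^d$, *bumps*. If a function is continuous off a finite set and is orthogonal to all bumps supported off that set, then it vanishes there.

## 4 Stability of the $L_0$ Problem

Write $A_\theta\sigma$ for the vector of sensor values in the medium $a_\theta$. All vectors carry the maximum norm. Let $\Sigma$ be the class of measures in Theorem 1. Set
$$N=4K(d+1),\quad Q=\big\lceil((d-1)!\,N)^{1/d}\big\rceil,\quad D=4Q+4,\quad L=\lfloor\log_22K\rfloor,$$
$$\kappa_n=d+\tfrac12+DL+D\lfloor\log_2n\rfloor\quad(1\le n\le2K),\qquad\kappa_0=\kappa_1,\qquad\kappa=\kappa_{2K}.$$
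Since $D\ge d$, we have $\kappa+1\le3(\kappa_0-d)$.

The main step shows that if a sparse measure is nearly invisible, then its data respond to $N$ coefficients of the medium independently.

**Proposition 4.** *There are $h,c>0$ with the following property. Let $X$ be finite and $h$-dense, let $\theta$ be arbitrary, and let $\sigma\in\Sigma$ satisfy $\|\sigma\|_W\ge\delta$, where $0<\delta\le1$. Then at least one of the following holds.*

*(i) $|A_\theta\sigma|\ge c\delta^{\kappa+1}$.*

*(ii) There is a set $I$ of $N$ indices $(j,k)$, all with $2^{-j}\ge c\delta^3$, such that*
$$|A_{\theta'}\sigma-A_\theta\sigma|\ge c\delta^{4\kappa+3m+1}|\theta'-\theta|\tag{8}$$
*whenever $\theta'$ agrees with $\theta$ outside $I$.*

*Proof.* **Step 1: choice of scale.** List $2K$ points that include the atoms of $\sigma$. Let $\rho_n(x)$ be the distance from $x$ to the $n$th nearest of them. Each $\rho_n$ is 1-Lipschitz. Put $w(\cdot,t)=S_t\sigma$ and
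$$\omega(x,t)=t^{\kappa_0/2}\prod_{n=1}^{2K}\big(\sqrt t+\rho_n(x)\big)^{\kappa_n-\kappa_{n-1}},\qquad E=\max_{\Omega\times(0,T]}\omega|w|.$$
Since $\omega|w|\le Ct^{(\kappa_0-d)/2}$, the maximum is attained at some point $(x^*,t^*)$.

Take an admissible $\varphi$ with $\int\varphi\,d\sigma\ge\delta$. By (5), $|S_t\varphi-\varphi|\le C\sqrt t$. Hence $\|w(\cdot,t)\|_\infty\ge\delta/2$ when $\sqrt t$ is a small fixed multiple of $\delta$. Using $t^{\kappa/2}\le\omega\le C$ and $\kappa+1\le3(\kappa_0-d)$, we obtain
$$|w(x^*,t^*)|\ge c_1E\ge c_2\delta^{\kappa+1},\qquad\sqrt{t^*}\ge c_3\delta^3,\tag{9}$$
with constants independent of $\sigma$ and $\theta$.

Suppose that the proposition fails for a sequence $(X_i,\theta_i,\sigma_i,\delta_i)$ along which $h$ and $c$ tend to zero.

Assume first that $t_i^*$ stays bounded below. The functions $w_i/E_i$ are bounded by $t^{-\kappa/2}$ and converge to a nonzero solution on $\Omega\times(0,T]$. This limit is nonzero at time $T$, so $|A_{\theta_i}\sigma_i|/E_i$ is bounded below. By (9), alternative (i) holds for large $i$, a contradiction. We may therefore assume that $t_i^*\to0$.

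**Step 2: the limiting cluster.** Choose $r_i=2^{-j_i}$ with $r_i\le\sqrt{t_i^*}<2r_i$. Choose $x_i\in r_i\mathbb Z^d$ nearest to $x_i^*$. Put $e_i=|w_i(x_i^*,t_i^*)|$ and
$$V_i(y,s)=e_i^{-1}w_i(x_i+r_iy,r_i^2s).$$
Denote the rescaled distances by $\tilde\rho_n$ and the rescaled maximum point by $(y_i^*,s_i^*)$. Maximality gives
$$|V_i(y,s)|\le\Big(\frac{s_i^*}s\Big)^{\kappa_0/2}\prod_{n=1}^{2K}\Big(\frac{\sqrt{s_i^*}+\tilde\rho_n(y_i^*)}{\sqrt s+\tilde\rho_n(y)}\Big)^{\kappa_n-\kappa_{n-1}}.\tag{10}$$

Suppose that $n_*$ of the rescaled points converge and the others escape to infinity. Let $Y$ be the set of limits, and let $n(y)$ be the number of points converging to $y\in Y$. In (10), the numerators with $n\le n_*$ are bounded, and the factors with $n>n_*$ tend to $1$ locally uniformly.

Thus $V_i$ converges to a nonzero solution $V$ of the heat equation, with $|V|\le Cs^{-\kappa_{n_*}/2}$ everywhere. Near $(y,0)$, for $y\in Y$, we have the better bound $|V|\le Cs^{-\kappa_{n(y)}/2}$. By (B), away from $Y$ the functions $V_i$ and their gradients converge locally uniformly down to $s=0$, and $V$ vanishes there initially.

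The factors with $n>n_*$ are also uniformly bounded on regions $s\ge\frac12$, $|y|\le C\sqrt s$, by the Lipschitz property. The interior gradient estimate therefore gives, for $y$ in any fixed ball,
$$|\nabla V_i(y,s)|\le Cs^{-(\kappa_{n_*}+1)/2}\qquad(1\le s\le T_i).\tag{11}$$

Let $j$ be the integer $\kappa_{n_*}-d-\frac12$. By Lemma 1, $V=e^{s\Delta}\Phi$, where $\Phi$ annihilates the polynomials of degree at most $j$ and has at least two points in its support. One of these points has $n(y)\le n_*/2$, and so $\kappa_{n(y)}\le\kappa_{n_*}-D$. The order of $\Phi$ there is at most $j-D$. The weight $\omega$ was chosen to produce this gap.

By Lemma 3(a), the map $p\mapsto H_p$ has rank at least $N$. Hence there are bumps $b_1,\dots,b_N$, supported off $Y$, for which the functionals $p\mapsto\int b_lH_p$ are linearly independent on polynomials of degree at most $j$.

**Step 3: varying the medium.** The rescaling is dyadic. So for large $i$ these bumps correspond to a set $I_i$ of $N$ distinct terms of (3), at scales comparable to $r_i$. By (9), $I_i$ meets the scale restriction in (ii). Hence (8) must fail for some $\theta_i'\ne\theta_i$ that agrees with $\theta_i$ outside $I_i$.

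Let $V_i'$ be the solution with datum $\sigma_i$ in the medium $\theta_i'$, rescaled in the same way as $V_i$. Then
$$Z_i=\frac{V_i'-V_i}{\tau r_i^m|\theta_i'-\theta_i|}$$
solves the equation of Section 3.2 in the medium $\theta_i'$, with
$$g_i=0,\qquad F_i=\Big(\sum_l\alpha_{i,l}b_l\Big)\nabla V_i,\qquad\alpha_i=\frac{\theta_i'-\theta_i}{|\theta_i'-\theta_i|}\to\alpha\ne0 .$$
By (B) and (11), the hypotheses of that section hold with $\beta=j+\frac12$. Take $\lambda=j+\frac14$. The functional $\Lambda(p)=-\sum_l\alpha_l\int b_lH_p$ is nonzero, so Lemma 2(a) gives
$$|A_{\theta_i'}\sigma_i-A_{\theta_i}\sigma_i|\ge\tau e_ir_i^{m+\kappa}|\theta_i'-\theta_i|.$$
By (9), this implies (8) for large $i$, a contradiction. □

*Proof of Theorem 1.* Put $\Gamma=4\kappa+3m+3d+1$ and $\epsilon=\delta^{2\Gamma+2}$, with $\delta$ small.

Fix $\sigma\in\Sigma$ with $\|\sigma\|_W\ge\delta$, and let $\mathcal B=\{\theta:|A_\theta\sigma|\le2\epsilon\}$. Alternative (i) fails on $\mathcal B$. So $\mathcal B$ is covered by the closed sets $\mathcal B_I$ consisting of those $\theta\in\mathcal B$ for which (ii) holds with the set $I$. There are at most $C\delta^{-3dN}$ choices of $I$.

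Fix the coordinates outside $I$. By (8), the corresponding section of $\mathcal B_I$ has diameter at most $C\epsilon\delta^{-(4\kappa+3m+1)}$. Fubini's theorem now gives
$$\mathbb P(\mathcal B)\le C(\epsilon\delta^{-\Gamma})^N .$$

The class $\Sigma$ is described by $2K(d+1)=N/2$ bounded parameters. By (5), $A_\theta\sigma$ is Lipschitz in them, uniformly in $\theta$. We can therefore choose $C\epsilon^{-N/2}$ elements of $\{\sigma\in\Sigma:\|\sigma\|_W\ge\delta\}$ whose data approximate those of every element to within $\epsilon$, for all $\theta$. Thus
$$\mathbb P\big(\exists\,\sigma\in\Sigma:\ \|\sigma\|_W\ge\delta,\ |A_\theta\sigma|\le\epsilon\big)\le C(\epsilon^{1/2}\delta^{-\Gamma})^N=C\delta^N .$$

Apply the Borel–Cantelli lemma with $\delta=2^{-l}$. Almost surely, for all large $l$, the bound $\|\sigma\|_W\ge2^{-l}$ implies $|A_\theta\sigma|>2^{-l(2\Gamma+2)}$. This proves (4) with the exponent
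$$2\Gamma+2=8\kappa+6d+4+6m\le C_dK^{1/d}\log(2K)+6m .$$
The exponent may be increased because the data are bounded. □

## 5 Lower Bounds

*Proof of Theorem 2.* Suppose first that $a$ is smooth. Let $\sigma$ be the finite difference of order $2K-1$ along a line, with step $\delta$, normalized by $\|\sigma\|_1=2$. Its positive and negative parts are probability measures with $K$ atoms. We have $\|\sigma\|_W\ge c\delta$ and $\|S_T\sigma\|_\infty\le C\delta^{2K-1}$, so $\gamma_K(a)\ge2K-1$.

Now let $a$ be measurable. Fix $K+1$ distinct points in the ball of radius $\frac12$ and dilate them by $\delta$. Let $\mathcal M$ be the $K$-dimensional space of measures of total mass zero on the dilated points. Put
$$\eta=\min\{\|S_{T/2}\sigma\|_2:\ \sigma\in\mathcal M,\ \|\sigma\|_1=2\}>0 .$$

Let $(\lambda_n,\phi_n)$ be the eigenpairs of $-\operatorname{div}(a\nabla\cdot)$. For $\sigma\in\mathcal M$, set $g=S_{T/2}\sigma$ and
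$$U(x,y)=\sum_ne^{-\lambda_nT/2}\cosh(\sqrt{\lambda_n}\,y)\langle g,\phi_n\rangle\phi_n(x).$$
This function solves the uniformly elliptic equation $\operatorname{div}_x(a\nabla_xU)+U_{yy}=0$. Below, $B_r$ denotes a ball about the origin in $\mathbb R^{d+1}$. We have $\|U\|_{L^2(B_{1/4})}\le C\|g\|_2$ and
$$\int U(\cdot,0)\,d\sigma=\|g\|_2^2\ge\tfrac12\eta\|\sigma\|_1\|g\|_2 .$$
So the functions $U$ form a $K$-dimensional space on $B_\delta$. The local boundedness estimate $|U(z)|^2\le C\rho^{-d-1}\int_{B(z,\rho)}U^2$ gives
$$\|U\|_{L^2(B_\delta)}\ge c\delta^{(d+1)/2}\eta\,\|U\|_{L^2(B_{1/4})}.$$
Let $\mathcal G(r)$ be the Gram determinant in $L^2(B_r)$ of a fixed basis of this space. Then
$$\mathcal G(\delta)/\mathcal G(\tfrac14)\ge\big(c\delta^{(d+1)/2}\eta\big)^{2K}.\tag{12}$$

For the opposite bound we follow [15]. Let $U_1,\dots,U_K$ be orthonormal on $B_{(1+t)r}\subset B_{1/4}$. Applying local boundedness to their unit linear combinations gives
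$$\sum_lU_l(z)^2\le C\big((1+t)r-|z|\big)^{-d-1}.$$
Hence $\sum_l\int_{B_r}U_l^2\le C_0t^{-d}$, where $C_0$ depends only on $d$ and the ellipticity. Choose $t=(e^2C_0/K)^{1/d}$. The arithmetic–geometric mean inequality gives $\mathcal G(r)/\mathcal G((1+t)r)\le e^{-2K}$.

At least $t^{-1}\log(1/(4\delta))-1$ such steps fit between $\delta$ and $\frac14$. Comparing with (12) yields $\eta\le C\delta^{1/t-(d+1)/2}$.

The minimizing $\sigma$ is a difference of probability measures with at most $K$ atoms. It satisfies $\|\sigma\|_W\ge c\delta$ and $\|S_T\sigma\|_\infty\le C\eta$. Letting $\delta\to0$ gives $\gamma_K(a)\ge1/t-(d+1)/2$. □

## 6 The $L_1$ Problem

We place $K$ collinear sources at a scale where the multipoles caused by the medium can be cancelled without losing positivity.

*Proof of Theorem 3.* It suffices to treat a fixed $K$ and a rational $\gamma\in(1,2K)$. Let $\mathbf e$ be a coordinate unit vector, and set
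$$\Phi=2^{1-2K}\sum_{n=0}^{2K}(-1)^n\binom{2K}n\delta_{n\mathbf e}=\Phi^+-\Phi^- .$$
Both parts are probability measures, with $K+1$ and $K$ atoms respectively. The measure $\Phi$ annihilates all polynomials of degree less than $2K$.

Let $\mu_i$ be the image of $\Phi^-$ under $y\mapsto r_iy$. We will find $r_i\to0$ and measures $\nu_i\ge0$ such that
$$\|\nu_i\|_1\to1,\qquad\|\nu_i-\mu_i\|_W\ge cr_i,\qquad\|S_T(\nu_i-\mu_i)\|_\infty=o(r_i^\gamma).\tag{13}$$

If $m>2K$, the kernel at time $T$ has bounded derivatives of order $2K$ by Schauder theory, and the image of $\Phi^+$ satisfies (13). So assume $m<2K$. Choose a non-integer $\lambda\in(0,2K-m)$ with $m+\lambda>\gamma$.

**Step 1: a local pattern.** Let $\mathcal C$ be the cone of nonnegative $p\in\mathcal P_\lambda$ that vanish on $\operatorname{supp}\Phi^+$. On the line $\mathbb R\mathbf e$, such a $p$ has $K+1$ double zeros and degree less than $2K$. So it vanishes on the line.

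By Lemma 3(b), $H_p\ne0$ on the compact convex set $\{p\in\mathcal C:\int_{|y|<1}p=1\}$. Separation in a finite-dimensional space gives a finite linear combination $b$ of bumps, supported off $\operatorname{supp}\Phi$, with
$$\int bH_p>0\qquad\text{for all }p\in\mathcal C\setminus\{0\}.\tag{14}$$
If $\mathcal C=\{0\}$, take $b=0$. After scaling $b$, its coefficients $\beta_{l,k}$ lie in $[-1,1]$. Set $\beta_{l,k}=0$ for all other $(l,k)\in\mathbb Z\times\mathbb Z^d$.

**Step 2: the pattern occurs in the medium.** For an integer $M$, consider the event that $|\theta_{j+l,k}-\beta_{l,k}|\le1/M$ whenever $|l|\le M$ and the support of $\psi(2^ly-k)$ meets the ball $|y|\le M$. Its probability is positive and is the same for all large $j$. These events are independent along a progression of $j$ with step $2M+1$. So almost surely they occur infinitely often, for every $M$. Hence there is a sequence $r_i=2^{-j_i}\to0$ along which $\theta_{j_i+l,k}\to\beta_{l,k}$ for all $l,k$.

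Let $m_0=\lfloor m\rfloor$. Choose a smooth positive function $a^0$ on $\Omega$ with the same Taylor polynomial of degree $m_0$ at $0$ as $a_\theta$. Put
$$b_i(y)=\frac{(a_\theta-a^0)(r_iy)}{\tau r_i^m}.$$
Then $|b_i(y)|\le C|y|^m$. We claim that $b_i\to b$ locally uniformly.

To see this, subtract from each term of (3), and from $a^0$, its Taylor polynomial of degree $m_0$ at $0$. On a fixed ball, $\bar a$ and $a^0$ then contribute $O(r_i^{m_0+1-m})$. Level $j_i+l$ contributes $O(2^{-l(m-m_0)})$ if $l\ge0$, and $O(2^{-|l|(m_0+1-m)})$ if $l<0$. These bounds are summable, so we may pass to the limit level by level. The limit is $b$, because $b$ vanishes near $0$.

Let $V_i^0$ solve the rescaled equation with conductivity $a^0$ and initial value $\Phi$. Since $a^0$ is smooth, all derivatives of its kernel obey Gaussian bounds. As $\Phi$ is a difference of order $2K$,
$$|V_i^0|+\sqrt s\,|\nabla V_i^0|\le Cs^{-(d+2K)/2}e^{-c|y|^2/s}\qquad(1\le s\le T_i).\tag{15}$$
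Consequently $F_i=b_i\nabla V_i^0$ satisfies (6) with $\beta=2K-m$, and it converges in $L^1_{\rm loc}$ to $b\nabla e^{s\Delta}\Phi$.

**Step 3: cancellation.** In the dual of $\mathcal P_\lambda$, consider the convex cone generated by $\delta_y$ for $y\in\mathbb R^d$ and by $-\delta_y$ for $y\in\operatorname{supp}\Phi^+$. Its dual cone is $\mathcal C$. By (14), the functional $p\mapsto\int bH_p$ lies in its interior.

Fix a unisolvent set $z_1,\dots,z_n$ off $\operatorname{supp}\Phi$. The functional remains in the cone after we subtract a small positive multiple of $\sum_l\delta_{z_l}$. Thus there is a finitely supported measure $g$, nonnegative off $\operatorname{supp}\Phi^+$ and positive at every $z_l$, with
$$\int p\,dg=\int bH_p\qquad(p\in\mathcal P_\lambda).$$

In the rescaled medium $a_\theta$, let $Z_i^0$ have initial value $g$ and forcing $F_i$. Its functional $\Lambda$ is zero. For $l\ge1$, let $Z_i^l$ have initial value $\delta_{z_l}$ and no forcing.

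Put $R_i=1/(r_i\log(1/r_i))$. Choose a unit vector $(c_{i,0},\dots,c_{i,n})$ such that $Z_i=\sum_lc_{i,l}Z_i^l$ vanishes at the $n$ points $(R_iz_l,R_i^2)$. By Lemma 2(b), the limiting coefficients satisfy $\sum_{l\ge1}c_l\delta_{z_l}=0$ on $\mathcal P_\lambda$. Hence $c_{i,l}\to0$ for $l\ge1$. We may therefore normalize by $c_{i,0}=1$, and the lemma gives $\|Z_i(\cdot,R_i^2)\|_\infty\le CR_i^{-\lambda-d}$.

For large $i$, the measure
$$\Phi^++\tau r_i^m\Big(g+\sum_{l\ge1}c_{i,l}\delta_{z_l}\Big)$$
is nonnegative. Let $\nu_i$ be its image under $y\mapsto r_iy$. The first two conditions of (13) hold because this measure tends to $\Phi^+$ in total variation.

In the rescaled variables, $r_i^dS_t(\nu_i-\mu_i)=V_i^0+\tau r_i^mZ_i$. Evaluate at $s=R_i^2$ and use (15). The maximum principle then gives
$$\|S_T(\nu_i-\mu_i)\|_\infty\le Cr_i^{-d}\big(R_i^{-d-2K}+r_i^mR_i^{-d-\lambda}\big)=o(r_i^\gamma).$$
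This proves (13).

**Step 4: the minimizer.** Let $\eta_i=\|S_T(\nu_i-\mu_i)\|_\infty>0$. The kernel at time $T$ lies between two positive constants. So for suitable constants $C_1,C_2$, the measure $v_i=(1-C_1\eta_i)\nu_i$ and the number $\epsilon_i=C_2\eta_i$ satisfy
$$0\le S_T\mu_i-S_Tv_i\le2\epsilon_i .$$
Set $f_i=S_Tv_i+\epsilon_i$. Then $|f_i-S_T\mu_i|\le\epsilon_i$, and $v_i$ is feasible for (2).

Every feasible $v$ satisfies $S_Tv\ge S_Tv_i$. Conservation of heat gives
$$\|v\|_1\ge\int S_Tv\ge\int S_Tv_i=\|v_i\|_1 .$$
Equality forces $S_Tv=S_Tv_i$, and hence $v=v_i$. Finally, (13) gives $\|v_i-\mu_i\|_W\ge cr_i/2\ge\epsilon_i^{1/\gamma}$ for large $i$. □

## 7 Conclusion

In dimension $d\ge2$, the stability exponent for $K$ heat sources is at least $2K-1$ in every smooth medium. After almost any perturbation of the form (3), however small, it is $K^{1/d+o(1)}$, and no uniformly elliptic medium gives a smaller power of $K$. With the same full-field data, $L_0$ minimization obtains this gain and $L_1$ minimization does not. In this worst-case sense, the adequacy question of [1] has a negative answer.

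The results concern the limit $\epsilon\to0$ with an exactly known conductivity, and the bound (4) improves on $2K-1$ only for large $K$. The compactness arguments do not quantify the sensor spacing $h$ or the constant $C$. We do not know whether the logarithm in (4) is necessary, or whether another efficient method attains this rate.

## A Proof of Lemma 3

**Reduction to a rational function.** Translate the distinguished point of $\operatorname{supp}\Phi$ to $0$. Let $\Phi_0$ be the part of $\Phi$ at $0$. Its Fourier transform is a nonzero polynomial $q$, whose degree $\ell$ is the order of $\Phi_0$. We allow complex $p$, which does not change the rank.

Near $0$, $H_p$ differs by a smooth function from the distribution
$$H_p^0=\int_0^1\nabla e^{s\Delta}\Phi_0\cdot\nabla P\,ds .$$
Away from $0$, this distribution is a smooth function that decreases rapidly with all its derivatives.

Let $\Pi$ be the functional $p(-i\partial_\zeta)|_{\zeta=0}$, so that $P=\Pi\, e^{i\zeta\cdot y+s|\zeta|^2}$. As $p$ varies, $\Pi$ runs through all linear combinations of Taylor coefficients of order at most $j$. Up to a term that decreases rapidly as $|\eta|\to\infty$, the Fourier transform of $H_p^0$ at $\eta$ is $-\Pi R$, where
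$$R(\eta,\zeta)=\frac{q(\xi)\,\xi\cdot\zeta}{|\eta|^2-2\eta\cdot\zeta},\qquad\xi=\eta-\zeta .$$

If $H_p\equiv0$, then $H_p^0$ is a Schwartz function plus a distribution supported at $0$. So $\Pi R$ is a polynomial plus a rapidly decreasing function. Since $\Pi R$ is a finite sum of homogeneous functions,
$$H_p\equiv0\quad\Longrightarrow\quad\Pi R\ \text{is a polynomial in }\eta.\tag{16}$$

**Proof of (b).** Here $q$ is constant, and the homogeneous parts $p_n$ of $p$ have degrees $n\ge2$. Expanding $R$ in $\zeta$ shows that $p_n$ contributes to $\Pi R$ a nonzero multiple of
$$|\eta|^{-2n}\big(2n(n-1)p_n(\eta)-|\eta|^2\Delta p_n(\eta)\big).$$
This is homogeneous of degree $-n$. If $H_p\equiv0$, then by (16) each of these terms vanishes. Hence each nonzero $p_n$ restricts to an eigenfunction of the Laplacian on the unit sphere.

The lowest nonzero part $p_n$ is nonnegative, so it is constant on the sphere. It also vanishes on a line, which is a contradiction.

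**Proof of (a).** We construct a large space of functionals $\Pi$ in which only $\Pi=0$ makes $\Pi R$ a polynomial.

Use the complex coordinates $\xi_\pm=\xi_1\pm i\xi_2$ and $\xi'=(\xi_3,\dots,\xi_d)$, and likewise for $\eta$ and $\zeta$. The dot product and $|\cdot|^2$ are extended bilinearly. Primed variables are absent when $d=2$. The denominator of $R$ equals $\xi_+(\eta_--t_0-u)$, where
$$t_0=-\frac{|\eta'|^2}{\eta_+},\qquad u=\frac{\eta_+\zeta_-+2\eta'\cdot\zeta'-|\eta'|^2\zeta_+/\eta_+}{\xi_+}.$$
Let $B$ be the value of $q(\xi)(\xi\cdot\zeta)/\xi_+$ at $\eta_-=t_0+u$. As a power series in $\zeta$,
$$R=(\text{a polynomial in }\eta_-)+\sum_{k\ge0}\frac{Bu^k}{(\eta_--t_0)^{k+1}}.$$
If $\Pi R$ is a polynomial, then $\Pi(Bu^k)=0$ for all $k$, all $\eta_+\ne0$ and all $\eta'$. Differentiating in $\eta'$ gives
$$\Pi B_{k,\alpha}=0,\qquad B_{k,\alpha}=\partial_{\eta'}^\alpha(Bu^k)\big|_{\eta'=0},\qquad|\alpha|\le k.\tag{17}$$

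At $\eta'=0$ we have $u=\eta_+\zeta_-/\xi_+$, and $B$ equals
$$B_0=\frac1{\xi_+}\,q\Big(\xi_+,\frac{\zeta_+\zeta_-}{\xi_+},-\zeta'\Big)\Big(\frac{\zeta_-(\xi_+^2+\zeta_+^2)}{2\xi_+}-|\zeta'|^2\Big).$$
Moreover, for a nonzero constant $c_{k,\alpha}$,
$$B_{k,\alpha}=c_{k,\alpha}\,B_0\,\eta_+^{k-|\alpha|}\xi_+^{-k}\,\zeta_-^{k-|\alpha|}(\zeta')^\alpha+O(\zeta_-^{k-|\alpha|+1}).\tag{18}$$
The remainder is absent when $\alpha=0$.

Order the monomials in $(\zeta_-,\zeta')$ lexicographically, comparing the power of $\zeta_-$ first. We claim that, in suitable orthonormal coordinates, the lowest term of $B_0$ has the form
$$\zeta^b\,g(\xi_+)\,(\xi_+^2+\chi\zeta_+^2).\tag{19}$$
Here $\zeta^b$ is a monomial in $(\zeta_+,\zeta_-,\zeta')$ of degree at most $\ell+2$, $g$ is a nonzero Laurent polynomial, and $\chi\in\{0,1\}$.

- If $d\ge3$, rotations produce infinitely many non-proportional forms $\xi_-$. We choose one that does not divide $q$. Then $B_0|_{\zeta_-=0}=-|\zeta'|^2q(\xi_+,0,-\zeta')/\xi_+$ is nonzero. So (19) holds with $\chi=0$ and with no factor $\zeta_-$.
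- If $d=2$, let $\xi_-^s$ be the highest power of $\xi_-$ dividing $q$. Exchanging $\xi_+$ and $\xi_-$ if necessary, we have $2s\le\ell$. Then (19) holds with $\zeta^b=\zeta_+^s\zeta_-^{s+1}$ and $\chi=1$.

In both cases, the lowest term of $B_{k,\alpha}$ is obtained by substituting (19) for $B_0$ in the main term of (18).

Let $g_\nu\xi_+^\nu$ be the top term of $g$, and recall that $\xi_+=\eta_+-\zeta_+$. The coefficient of $\zeta_+^n$ in $\xi_+^{-k}g(\xi_+)(\xi_+^2+\chi\zeta_+^2)$ is a Laurent polynomial $h_{k,n}(\eta_+)$ of degree at most $\nu-k+2-n$. Its coefficient in that degree is
$$(-1)^ng_\nu\left[\binom{\nu-k+2}n+\chi\binom{\nu-k}{n-2}\right].$$
This is nonzero if $0\le n\le\nu-k$. It is also nonzero for all $n\ge0$ if $\nu-k\le-3$, since the first binomial coefficient then has sign $(-1)^n$ and the second has the same sign or is zero.

Let $k$ range over $[0,Q]$ if $\nu\ge2Q$, and over $[2Q+2,3Q+2]$ otherwise. For each such $k$, the functions $h_{k,0},\dots,h_{k,Q}$ have distinct degrees, so they are linearly independent.

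For $k$ in this range, consider the monomials
$$\zeta^b\,\zeta_-^{k-|\alpha|}(\zeta')^\alpha\,\zeta_+^n,\qquad|\alpha|\le k,\quad0\le n\le Q .$$
They are distinct and have degree at most $\ell+4Q+4\le j$. Their number is at least
$$(Q+1)\binom{Q+d-1}{d-1}\ge\frac{Q^d}{(d-1)!}.$$

Let $\Pi$ be a nonzero linear combination of the corresponding Taylor coefficients. Among the pairs $(k,\alpha)$ that occur in $\Pi$, choose the one for which $\zeta_-^{k-|\alpha|}(\zeta')^\alpha$ is largest. The terms of $\Pi$ belonging to other pairs annihilate $B_{k,\alpha}$, because their monomials lie below its lowest term. Hence $\Pi B_{k,\alpha}$ is $\eta_+^{k-|\alpha|}$ times a nontrivial linear combination of $h_{k,0},\dots,h_{k,Q}$, and so is nonzero.

By (16) and (17), $H_p\not\equiv0$. The map $p\mapsto H_p$ is therefore injective on a space of dimension at least $Q^d/(d-1)!$. □
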